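# A Lavrentiev Gap and Arbitrarily Slow Discrete-time Approximation in State Constrained Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Han, Camlibel, Pang and Heemels proved that a constrained linear-quadratic (LQ) problem has a Lipschitz optimal control, which is the uniform limit of discrete-time optimal controls. They assume convexity, a continuous feasible control, and a dual condition that excludes pure state constraints. We show that with pure state constraints even the weakest forms of these conclusions can fail. We construct a minimum-energy problem with fixed rational matrices, polyhedral state constraints and a Lipschitz feasible control, but no strictly feasible trajectory. For a suitable initial state, the optimal control lies in no $L^p$ with $p>2$, and the optimal value cannot be approached by feasible controls from these spaces. Moreover, given any rate, the initial state can be chosen so that no piecewise polynomial approximation of the optimal control attains that rate in $L^2$, on any grids. A second example, whose initial state is also rational, has a gap between $L^2$ and $L^3$.**

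## I. INTRODUCTION

An LQ problem with constant coefficients, a positive definite control weight and polyhedral constraints is among the best behaved problems of optimal control. Han, Camlibel, Pang and Heemels [11], [12] showed that its optimal control and costate are Lipschitz continuous and that a time-stepping scheme converges uniformly. Their hypotheses are unusually weak. They ask for one continuous *feasible* control and an algebraic condition on the matrices, and they need neither strict feasibility nor independence of the active constraints. They left open whether the algebraic condition can be weakened, and what happens for pure state constraints, which violate it. This paper gives a negative answer to the second question.

The positive theory of state constrained problems rests on constraint qualifications. Such conditions give Lipschitz optimal controls [5], [9], [10], error estimates for Euler's method [2], [6], and the absence of a Lavrentiev gap [7]. A Lavrentiev gap is a difference between the infima over regular and over all feasible trajectories. Without a qualification, one might still expect a constant-coefficient problem to have a bounded optimal control, or at least one that can be approximated at some rate.

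The known gaps do not contradict this expectation. The classical examples [13], [14] depend explicitly on time, and autonomous first-order problems with a locally bounded Lagrangian have no gap; see [1], [3]. Autonomous gaps do occur for singular extended-valued Lagrangians [3] and for second-order problems [4], [16]. The examples of Cheng and Mizel [4] and Sarychev [16] are the closest to ours, because their dynamics are linear and time-invariant, but their costs are not quadratic. We are not aware of an earlier gap, or an earlier unbounded optimal control, in the class considered in [11].

We exhibit both, for seven triple integrators and a polynomial clock. The main step is a finite system of time-invariant linear inequalities that forces one output to vanish along a geometric sequence of times and leaves it largely free in between. Geometric accumulation of contact points is familiar from the chattering examples of Fuller [8] and Robbins [15]; see also [17]. There it results from optimality, whereas here every feasible trajectory has it. We run two such systems, with ratios 2 and 3. A nested interval argument in the style of Liouville then selects an initial state for which the two sequences of times come extremely close infinitely often.

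## II. THE LQ CONTROL PROBLEM

All problems in this paper have the following form.

*Problem 2.1:* Find an integrable control $u$ on $[0,1]$ to

$$
\begin{aligned}
&\text{minimize}\quad V(u)\triangleq x(1)^TSx(1)+\int_0^1\|u(t)\|^2\,dt\\
&\text{subject to}\quad x(0)=\xi,\qquad \dot x=Ax+Bu,\qquad Cx\ge0\ \text{ on }[0,1],
\end{aligned}\tag{1}
$$

where the matrices are constant and $S$ is positive semidefinite.

### A. Model assumptions

The setting of [11] allows a general quadratic running cost and mixed constraints $Cx+Du+f\ge0$. Its assumptions are:

(A) the cost is convex and the control weight is positive definite;

(B) some feasible control is continuous;

(C) if $\mu\ge0$ and $D^T\mu=0$, then $(CA^iB)^T\mu=0$ for all $i\ge0$.

Problem (1) always satisfies (A). Under (B), its square integrable feasible controls form a nonempty closed convex subset of $L^2$, on which $V$ is continuous and strongly convex. Hence there is a unique optimal control $u^*\in L^2$. Since $D=0$, condition (C) fails as soon as the control influences a constraint.

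### B. The example

We write all functions in terms of the time to go $\tau\triangleq1-t$, and primes denote derivatives in $\tau$. Thus *initial data are given at $\tau=1$, and the terminal cost is evaluated at $\tau=0$.*

For $q\in\{2,3\}$, $\varphi\in[7/8,1]$ and integers $j\ge0$, put

$$
\tau_j\triangleq\varphi q^{-j},\qquad \ell_j(\tau)\triangleq4\tau_j^3\tau-3\tau_j^4,\qquad \alpha\triangleq q^{-3}+q^{-4},\qquad\beta\triangleq q^{-7}.
$$

The line $\ell_j$ is tangent to $\tau^4$ at $\tau_j$. Direct calculation gives

$$
\tau^4-\ell_j=(\tau-\tau_j)^2(\tau^2+2\tau_j\tau+3\tau_j^2),\qquad \ell_{j+2}-\alpha\ell_{j+1}+\beta\ell_j=0. \tag{2}
$$

*Definition 2.1:* A *$(q,\varphi)$-triple* is a function $y=(y_0,y_1,y_2)\in W^{3,1}(0,1;\mathbb R^3)$ such that, for $i=0,1,2$,

$$
y_i''\ge0,\qquad |y_{i+2}-\alpha y_{i+1}+\beta y_i|\le40\,(\tau^4-y_i)\quad\text{on }[0,1], \tag{3}
$$

and $(y_i,y_i',y_i'')(1)=(\ell_i(1),\ell_i'(1),0)$. Indices of $y$ are read modulo 3, while those of $\ell$ and $\tau$ are not. The *output* of the triple is $G_y\triangleq y_0''+y_1''+y_2''$.

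*Problem 2.2* $(\mathrm P_\varphi)$: Given an integer $W>0$,

$$
\text{minimize}\quad W\,(a''(0)-1)^2+\int_0^1\big(\|y'''\|^2+\|z'''\|^2+|a'''|^2\big)\,d\tau
$$

over all $(2,1)$-triples $y$, all $(3,\varphi)$-triples $z$, and all scalar $a\in W^{3,1}(0,1)$ with $a(1)=a'(1)=a''(1)=0$ and

$$
0\le a\le G_y+G_z\quad\text{on }[0,1]. \tag{4}
$$

This is an instance of (1). The control $u=(y''',z''',a''')$ has 7 components. The 26 states are the components of $y,z,a$, their first two derivatives, and the monomials $1,\tau,\dots,\tau^4$. Conditions (3) and (4) amount to 20 homogeneous linear inequalities in the state. The matrices $A,B,C,S$ are rational and independent of $\varphi$, which enters only through $\xi$.

Our contribution has three parts. For suitable $\varphi$, this problem (a) has a Lavrentiev gap between $L^2$ and any prescribed superquadratic integrability class, and (b) defeats any prescribed rate of piecewise polynomial approximation. In addition, (c) a variant with entirely rational data has a gap between $L^2$ and $L^3$. The precise statements are Theorems 5.1 and 5.2.

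## III. STATE CONSTRAINTS THAT FORCE A GEOMETRIC SEQUENCE OF ZEROS

In this section $q$ and $\varphi$ are fixed. A convex function below $\tau^4$ that has joined the tangent $\ell_j$ cannot leave it before the point of tangency. At that point, (3) places another component on the tangent $\ell_{j+2}$, and the process repeats.

### A. What the constraints force

*Proposition 3.1:* Every $(q,\varphi)$-triple satisfies $G_y(\tau_j)=0$ for all $j\ge1$.

*Proof.* By (3), each $y_j$ is convex and $y_j\le\tau^4$. Suppose that $y_j$ and $\ell_j$ have the same value and slope at some $\sigma\in(\tau_j,1]$. Then $y_j-\ell_j$ is convex and nonnegative. It vanishes at $\sigma$, and also at $\tau_j$ because $\ell_j(\tau_j)=\tau_j^4$. Hence

$$
y_j=\ell_j\quad\text{on }[\tau_j,\sigma]. \tag{5}
$$

We claim that $y_j=\ell_j$ on $[\tau_j,1]$ for $j=1,2$, and on $[\tau_j,\tau_{j-2}]$ for $j\ge3$. The first two cases follow from (5) and the initial data.

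Suppose that the claim holds for $j$ and $j+1$. On $[\tau_j,\tau_{j-1}]$, (2) and (3) give

$$
|y_{j+2}-\ell_{j+2}|\le40(\tau^4-\ell_j)=O\big((\tau-\tau_j)^2\big).
$$

So $y_{j+2}$ and $\ell_{j+2}$ have the same value and slope at $\tau_j$, and (5) proves the claim for $j+2$.

The point $\tau_j$ lies in the three closed intervals on which $y_j,y_{j+1},y_{j+2}$ are affine. Their second derivatives are continuous, so all three vanish at $\tau_j$. ∎

### B. What the constraints leave free

*Proposition 3.2:* There is an absolute constant $K$ with the following property. Let $\gamma\in H^1(0,1)$ satisfy $0\le\gamma\le\tau^2$, and let it vanish on $[\tau_0,1]$ and at every $\tau_j$. Then there is a $(q,\varphi)$-triple with

$$
G_y\ge\gamma,\qquad \|y'''\|\le|\gamma'|+K\quad\text{a.e.}
$$

If $\gamma=0$, then $y'''$ can be taken Lipschitz continuous.

*Proof.* We shall use the elementary bounds

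$$
0\le\ell_k(\tau)\le\tau^4\quad(\tau\ge\tau_k),\qquad \ell_k(\tau)\le4\cdot8^{-r}\tau^4\quad(\tau\ge\tau_{k-r},\ 1\le r\le k). \tag{6}
$$

On $[\tau_0,1]$ put $y_i=\ell_i$ for $i=0,1,2$. For $i=0$, the absolute value in (3) is zero. For $i=1,2$, it is at most $2\tau^4$, while the right side is at least $20\tau^4$.

On $[\tau_{j+1},\tau_j]$, $j\ge0$, put $y_{j+1}=\ell_{j+1}$ and $y_{j+2}=\ell_{j+2}$. The remaining component $Y\triangleq y_j$ has to pass from $\ell_j$ to $\ell_{j+3}$. We rescale $\tau$ by $\tau_j$, the functions $y_i$ by $\tau_j^4$, and $\gamma$ by $\tau_j^2$. This preserves (3) and the bounds on $\gamma$. We may therefore assume that $j=0$, that the interval is $[1/q,1]$, and that $\ell_0=4\tau-3$.

*Step 1: the transition.* Fix smooth probability densities $\eta_1,\eta_2$ with compact support in $(0.7,0.8)$ and with means $0.71$ and $0.79$. Put $g\triangleq\gamma+c_1\eta_1+c_2\eta_2$, where $c_1,c_2$ are chosen so that

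$$
\int_{1/q}^1(s-\tau)g(s)\,ds=\ell_3(\tau)-\ell_0(\tau)\quad\text{for all }\tau. \tag{7}
$$

Both sides are affine in $\tau$. Evaluating at $0.79$ and $0.71$ shows that (7) is equivalent to

$$
\begin{aligned}
0.08\,c_1&=0.16-\ell_3(0.79)+\int_{1/q}^1(s-0.79)\gamma(s)\,ds,\\
0.08\,c_2&=0.16+\ell_3(0.71)-\int_{1/q}^1(s-0.71)\gamma(s)\,ds.
\end{aligned}
$$

We have $0<\ell_3<0.008$ on $[1/q,1]$. The first integral is at least $-0.79^4/12>-0.05$, and the second is at most $0.29^2/2<0.05$. Thus $c_1,c_2>0$. Comparing slopes in (7) gives $\int g<4$, so $c_1+c_2<4$.

Define

$$
Y(\tau)\triangleq\ell_0(\tau)+\int_\tau^1(s-\tau)g(s)\,ds=\ell_3(\tau)+\int_{1/q}^\tau(\tau-s)g(s)\,ds, \tag{8}
$$

where the second equality is (7). Then $Y''=g\ge\gamma$ and $Y\ge\max(\ell_0,\ell_3)$. Moreover, $Y$ agrees to second order with $\ell_0$ at $1$ and with $\ell_3$ at $1/q$.

*Step 2: distance from the obstacle.* We show that

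$$
\tau^4-Y\ge(1-\tau)^2/100\quad\text{on }[1/q,1]. \tag{9}
$$

- On $[0.8,1]$, we have $Y\le\ell_0+(1-\tau)^2/2$ by (8), and $\tau^4-\ell_0\ge3(1-\tau)^2$ by (2). In particular, $Y(0.8)\le0.22$.
- On $[1/q,0.7]$, (6) and (8) give $Y\le\tau^4/16+\tau^4/12<\tau^4/6$. Hence $\tau^4-Y\ge\frac56\,3^{-4}>0.01$, and $Y(0.7)<0.22$.
- On $[0.7,0.8]$, convexity gives $Y\le0.22$, whereas $\tau^4>0.24$.

*Step 3: the constraints.* We check the second inequality in (3).

For $i=0$, its left side is $\beta(Y-\ell_0)\le\beta(\tau^4-\ell_0)\le6\beta(1-\tau)^2$. Since $\beta\le1/128$, (9) suffices.

For $i=1$, its left side is $Y-\ell_3$. This is at most $(\tau-1/q)^2/2$ for $\tau\le0.7$, and at most $1\le25(\tau-1/q)^2$ for $\tau\ge0.7$. By (2), the right side is at least $240q^{-2}(\tau-1/q)^2\ge26(\tau-1/q)^2$.

For $i=2$, all three components lie in $[0,\tau^4]$, so the left side is at most $2\tau^4$. By (6), the right side is at least $20\tau^4$.

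*Step 4: gluing.* The pieces form a $C^2$ function on $(0,1]$. In the original scale, the only component of $y'''$ that can be nonzero on $(\tau_{j+1},\tau_j)$ equals

$$
\gamma'(\tau)+\tau_j\,(c_1\eta_1'+c_2\eta_2')(\tau/\tau_j),
$$

where $c_1,c_2\in(0,4)$ depend on $j$. This proves the bound on $y'''$. Hence $y\in H^3(0,1)$, and (3) extends to $\tau=0$ by continuity. If $\gamma=0$, then $y$ is smooth on $(0,1]$ and its fourth derivative is bounded. ∎

## IV. THE CHOICE OF THE INITIAL STATE

In $(\mathrm P_\varphi)$, the output $G_y$ vanishes at the points $2^{-j}$ and $G_z$ vanishes at the points $\varphi3^{-k}$. Put

$$
d_j\triangleq\operatorname{dist}\big(2^{-j},\{\varphi3^{k}\mid k\in\mathbb Z\}\big),
$$

and note that $d_j\le2^{-j-1}$. If $a$ is of order $\tau^2$, then (4) makes $G_y$ rise by about $4^{-j}$ over a distance $d_j$. This costs energy of order $16^{-j}/d_j$. The next lemma prescribes these energies along a subsequence while keeping their total finite.

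*Lemma 4.1:* Let $(\varepsilon_m)_{m\ge0}$ be summable, with $\varepsilon_0=16$ and $\varepsilon_{m+1}\ge\varepsilon_m/2$. Then there exist $\varphi\in[7/8,1]$ and integers $0=j_0<j_1<\cdots$ such that every $d_j$ is positive and

$$
\sum_{j\ge1}\frac{16^{-j}}{d_j}\le5\sum_{m\ge0}\varepsilon_m,\qquad \frac{16^{-j_m}}{d_{j_m}}\ge\frac{\varepsilon_m}4\quad(m\ge1). \tag{10}
$$

*Proof.* Let $Z_j\triangleq\{2^{-j}3^k\mid k\in\mathbb Z\}$ and $e_j(\varphi)\triangleq\operatorname{dist}(\varphi,Z_j)$. We construct nested compact intervals

$$
I_m=\zeta_m\pm[L_m,2L_m],\qquad L_m=8^{-j_m}/\varepsilon_m,\qquad \zeta_m\in Z_{j_m}\cap[7/8,1],
$$

with one sign chosen for each $m$. Start from $\zeta_0=1$ and $I_0=[7/8,15/16]$.

Suppose that $I_m$ is given, and write $n=j_m$. For $j\ge n$, let $I^{(j)}$ be the closed interval concentric with $I_m$ of length $L_m(1+2^{n-j})/2$. These intervals decrease from $I^{(n)}=I_m$, and all contain the middle half of $I_m$.

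Since $\log2/\log3$ is irrational, $\bigcup_{j>n}Z_j$ is dense in $(0,\infty)$. So there is a first $k>n$ for which $Z_k$ meets $I^{(k-1)}$. We have $k\ge n+2$, because the consecutive points $\zeta_m/2$ and $3\zeta_m/2$ of $Z_{n+1}$ lie on opposite sides of $[7/8,1]$.

For $n<j<k$, the set $Z_j$ misses $I^{(j-1)}$, so $e_j\ge L_m2^{n-j}/4$ on $I^{(j)}$. Therefore

$$
\sum_{n<j<k}\frac{8^{-j}}{e_j}\le4\varepsilon_m\sum_{j>n}4^{n-j}=\frac43\,\varepsilon_m\quad\text{on }I^{(k-1)}. \tag{11}
$$

Set $j_{m+1}=k$ and take $\zeta_{m+1}\in Z_k\cap I^{(k-1)}$. Then $L_{m+1}\le L_m/32$. The interval $I^{(k-1)}$ extends at least $L_m/4$ to one side of $\zeta_{m+1}$, so the sign can be chosen to give $I_{m+1}\subset I^{(k-1)}$. On $I_{m+1}$ the nearest point of $Z_k$ is $\zeta_{m+1}$. Hence

$$
\varepsilon_{m+1}/2\le8^{-k}/e_k\le\varepsilon_{m+1}\quad\text{on }I_{m+1}. \tag{12}
$$

Let $\varphi$ be the common point of the intervals $I_m$. By (11) and (12), $\sum_{j\ge1}8^{-j}/e_j\le\frac73\sum_m\varepsilon_m$. Finally,

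$$
d_j=2^{-j}\min_{\zeta\in Z_j}\frac{|\zeta-\varphi|}{\zeta}.
$$

Treating $\zeta\le2$ and $\zeta>2$ separately, and using $e_j\le1$, we get $d_j\ge2^{-j}e_j/2$. For $j=j_m$, the choice $\zeta=\zeta_m$ gives $d_j\le2\cdot2^{-j}e_j$. These two bounds yield (10). ∎

The hypotheses of Lemma 4.1 allow the tails $\Lambda_N\triangleq\sum_{m\ge N}\varepsilon_m$ to decay as slowly as we like.

*Lemma 4.2:* For every positive sequence $\nu_N\to0$, there is a decreasing sequence $(\varepsilon_m)$ that satisfies the hypotheses of Lemma 4.1, has sum at most 33, and has $\Lambda_{2N}/\nu_N\to\infty$.

*Proof.* Choose integers $2\le N_1<N_2<\cdots$ with $\nu_N\le4^{-r}$ for $N\ge N_r$. Put

$$
\varepsilon_m\triangleq b_0\,2^{-m}+\sum_{r\ge1}\frac{2^{-r}}{N_r}\Big(1-\frac1{N_r}\Big)^m,
$$

where $b_0\in(0,16)$ is determined by $\varepsilon_0=16$. This is a sum of geometric sequences with ratios in $[1/2,1)$, and $\sum_m\varepsilon_m=2b_0+1$. For $N_r\le N\le N_{r+1}$,

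$$
\Lambda_{2N}\ge2^{-r-1}(1-1/N_{r+1})^{2N_{r+1}}\ge2^{-r-5}\ge2^{r-5}\nu_N.\qquad∎
$$

## V. ANALYSIS OF THE GAP

### A. Key bounds for feasible controls

In this subsection, $(\varepsilon_m)$ is any sequence supplied by Lemma 4.2, and $\varphi$ and $(j_m)$ are supplied by Lemma 4.1. Fix once and for all a smooth function $\widehat a$ with $0\le\widehat a\le\tau^2$ that equals $\tau^2/2$ near $0$ and vanishes on $[1/2,1]$.

*Proposition 5.1:* There is an absolute constant $E$, independent of $W$ and $(\varepsilon_m)$, such that $(\mathrm P_\varphi)$ has a feasible control of cost at most $E$.

*Proof.* For widths $0<r_j\le2^{-j}/4$, let

$$
\chi(\tau)\triangleq\sum_{j\ge1}\max\Big(0,\,1-\frac{|\tau-2^{-j}|}{r_j}\Big). \tag{13}
$$

The summands are supported in the disjoint intervals $[\frac34 2^{-j},\frac54 2^{-j}]$. Hence $0\le\chi\le1$ and

$$
\int_0^1\widehat a^{\,2}\,|\chi'|^2\,d\tau\le5\sum_{j\ge1}\frac{16^{-j}}{r_j}. \tag{14}
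$$

Take $r_j=d_j/2$. Then $\chi=1$ at the points $2^{-j}$, $j\ge1$, and $\chi=0$ at the points $\varphi3^{-k}$. The functions $(1-\chi)\widehat a$ and $\chi\widehat a$ are continuous on $[0,1]$ and locally Lipschitz on $(0,1]$. By (10) and (14), their $H^1$ norms are bounded by an absolute constant.

Proposition 3.2 now gives a $(2,1)$-triple with $G_y\ge(1-\chi)\widehat a$ and a $(3,\varphi)$-triple with $G_z\ge\chi\widehat a$. Their energies are bounded by an absolute constant. With $a=\widehat a$, constraint (4) holds and the terminal cost is zero. ∎

*Proposition 5.2:* Let $u$ be feasible for $(\mathrm P_\varphi)$ with $V(u)<W$. Then there is $c>0$ such that the following holds for all large $m$. There are an interval $J_m$ of length $\delta_m\triangleq d_{j_m}$ with one endpoint at $2^{-j_m}$, and a component $w_m$ of $u$, such that

$$
\Big|\int_{J_m}w_m\,d\tau\Big|\ge H_m\delta_m,\qquad\text{where }H_m\triangleq c\,4^{-j_m}/\delta_m. \tag{15}
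$$

Moreover,

$$
\delta_m\le8^{-j_m},\qquad H_m\ge c\,2^{j_m},\qquad H_m^2\delta_m\ge c^2\varepsilon_m/4. \tag{16}
$$

*Proof.* The inequality $V(u)<W$ implies $a''(0)>0$. Since $a\ge0$, either $a(0)>0$, or $a(0)=0$ and $a'(0)\ge0$. In both cases there is $\kappa>0$ with

$$
a(\tau)\ge\kappa\tau^2\quad\text{for all small }\tau. \tag{17}
$$

Put $c=\kappa/6$. The bounds (16) follow from (10) and $\varepsilon_m\ge16\cdot2^{-m}\ge16\cdot2^{-j_m}$.

Let $\sigma_m$ be a point of the form $\varphi3^{-k}$ nearest to $2^{-j_m}$, and let $J_m$ be the interval between these two points. For large $m$, Proposition 3.1 gives $G_y(2^{-j_m})=0$ and $G_z(\sigma_m)=0$. By (4) and (17),

$$
\Big|\int_{J_m}(y_0'''+y_1'''+y_2''')\,d\tau\Big|=G_y(\sigma_m)\ge\kappa\sigma_m^2\ge3c\,4^{-j_m}.
$$

One of the three components therefore satisfies (15). ∎

### B. The main theorems

Let $\mathcal M_N$ be the set of $v\in L^2(0,1;\mathbb R^7)$ for which $[0,1]$ can be cut into at most $N$ intervals such that every component of $v$ is monotone in the interior of each. This set contains all piecewise constant and piecewise linear controls with $N$ pieces, on any grid. Piecewise polynomials of degree $p\ge1$ with $N$ pieces belong to $\mathcal M_{7pN}$. Members of $\mathcal M_N$ need not be feasible.

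*Theorem 5.1:* Let $E$ be as in Proposition 5.1, and fix any integer $W>E$. Let $\Phi:[0,\infty)\to[0,\infty)$ be a Borel function with $\Phi(s)/s^2\to\infty$ as $s\to\infty$, and let $\omega_N\to0$ be a positive sequence. Then there is $\varphi\in[7/8,1]$ for which the following statements hold for $(\mathrm P_\varphi)$.

(I) **[Assumptions and optimal value]** Conditions (A) and (B) hold, the latter with a Lipschitz control. The optimal control satisfies $V(u^*)\le E$.

(II) **[Lavrentiev gap]** Every feasible control with $\int_0^1\Phi(\|u\|)<\infty$ has $V(u)\ge W$. In particular, $\int_0^1\Phi(\|u^*\|)=\infty$.

(III) **[Regularity of the state]** Every feasible control whose state is Hölder continuous with an exponent above $1/2$ has $V(u)\ge W$.

(IV) **[No rate of approximation]** Every feasible control with $V(u)<W$, and in particular $u^*$, satisfies

$$
\inf_{v\in\mathcal M_N}\|u-v\|_{L^2}\ge\omega_N\quad\text{for all sufficiently large }N.
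$$

*Proof.* The function $\Psi(s)\triangleq\inf_{r\ge s}\Phi(r)/r^2$ is nondecreasing and tends to infinity. Apply Lemma 4.2 with

$$
\nu_N\triangleq\max\Big\{\omega_N^2,\ \frac1N,\ \frac1{1+\Psi(N)}\Big\},
$$

and take $\varphi$ from Lemma 4.1.

Proposition 3.2 with $\gamma=0$, together with $a=0$, gives a Lipschitz feasible control. Proposition 5.1 gives the rest of (I).

For the other statements, let $u$ be feasible with $V(u)<W$. Then $u\in L^2$ and Proposition 5.2 applies. The intervals $O_m\triangleq(\frac23 2^{-j_m},\frac43 2^{-j_m})$ are disjoint. By (16), for large $m$ we have $J_m\subset O_m$, and both components of $O_m\setminus J_m$ have length at least $2^{-j_m}/4$.

*Proof of (II).* By (15) and the Cauchy–Schwarz inequality, $\int_{J_m}\|u\|^2\ge H_m^2\delta_m$. The part of $J_m$ where $\|u\|<H_m/2$ contributes at most $H_m^2\delta_m/4$. So, by (16), for large $m$,

$$
\int_{J_m}\Phi(\|u\|)\,d\tau\ge\tfrac34\Psi(H_m/2)H_m^2\delta_m\ge\tfrac3{16}c^2\,\Psi(m)\,\varepsilon_m.
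$$

Summing over $m\ge2N$ gives $\int_0^1\Phi(\|u\|)\ge\frac3{16}c^2\Psi(N)\Lambda_{2N}$ for large $N$. The right side tends to infinity, so the integral is infinite.

*Proof of (III).* Suppose that the state is Hölder continuous with exponent $\theta>1/2$. The integral in (15) is an increment of a state component, so $H_m\delta_m=O(\delta_m^\theta)$. By (16),

$$
\varepsilon_m=O(\delta_m^{2\theta-1})=O(8^{-(2\theta-1)m}).
$$

This contradicts $N\Lambda_{2N}\to\infty$.

*Proof of (IV).* We first show that there is $m_0$ such that, for all $m\ge m_0$ and all monotone functions $g$ on $O_m$,

$$
\int_{O_m}|w_m-g|^2\,d\tau\ge c^2\varepsilon_m/16. \tag{18}
$$

If $|g|\le H_m/2$ on $J_m$, then $|\int_{J_m}(w_m-g)|\ge H_m\delta_m/2$. The Cauchy–Schwarz inequality and (16) give (18).

Otherwise $|g|>H_m/2$ at some point of $J_m$. By monotonicity, the same holds on a whole component of $O_m\setminus J_m$. Then

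$$
\|w_m-g\|_{L^2(O_m)}\ge\tfrac14H_m2^{-j_m/2}-\|u\|_{L^2}\ge\tfrac c4\,2^{j_m/2}-\|u\|_{L^2}.
$$

The last expression is independent of $g$ and exceeds $c$ for large $m$. Since $\varepsilon_m\le16$, (18) follows.

Now let $v\in\mathcal M_N$ with $N\ge m_0$. Fewer than $N$ of the intervals $O_m$ contain a cut point of $v$, and (18) applies to all the others with $m\ge m_0$. As $(\varepsilon_m)$ is decreasing,

$$
\|u-v\|_{L^2}^2\ge\frac{c^2}{16}\Lambda_{m_0+N}\ge\frac{c^2}{16}\Lambda_{2N}.
$$

For large $N$ this is at least $\nu_N\ge\omega_N^2$. ∎

With $\Phi(s)=s^2\log(2+s)$, a single initial state gives a gap between $L^2$ and $\bigcup_{p>2}L^p$. The ratio of the two infima is at least $W/E$, which can be made arbitrarily large. Statements (II) and (III) are sharp, since every control of finite cost is in $L^2$ and has a $\frac12$-Hölder state.

In [11] the costate of a purely state constrained problem was expected to lose continuity. Here more is lost. The stationarity condition of the normal maximum principle makes $u^*$ a constant multiple of $B^T\lambda$. No bounded costate $\lambda$, and hence none of bounded variation, can satisfy it.

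The delicate choice of $\varphi$ is not needed for the existence of a gap, as the next example shows.

*Theorem 5.2:* Consider the problem

$$
\text{minimize}\quad W\,(a''(0)-1)^2+\int_0^1\big(\|y'''\|^2+|a'''|^2+|b''|^2\big)\,d\tau
$$

over all $(2,1)$-triples $y$ and all scalar $a\in W^{3,1}(0,1)$, $b\in W^{2,1}(0,1)$ with

$$
0\le a\le G_y+b',\qquad 0\le b\le\tau^5,
$$

$a(1)=a'(1)=a''(1)=b'(1)=0$ and $b(1)=\frac12$. This is an instance of (1) with 20 states, 5 inputs and rational $A,B,C,S,\xi$, and it has a Lipschitz feasible control. Its optimal value is bounded independently of the integer $W$, whereas every feasible control in $L^3$ has cost at least $W$.

*Proof.* For a Lipschitz feasible control, take $a=0$ and use $\gamma=0$ in Proposition 3.2. Let $b$ vanish on $[0,0.9]$ and rise smoothly to $\frac12$ on $[0.9,1]$, with $b'(1)=0$. This is allowed because $0.9^5>\frac12$.

For the upper bound, take $a=\widehat a$ and $r_j=8^{-j-1}$ in (13). The sum in (14) is finite, so Proposition 3.2 gives a triple of finite energy with $G_y\ge(1-\chi)\widehat a$. On $[0,0.9]$ put $b(\tau)=\int_0^\tau\chi\widehat a$. The $j$th summand of $\chi$ contributes at most $\frac{25}{128}32^{-j}$ to this integral, and it contributes only if $2^{-j}<4\tau/3$. Hence

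$$
b(\tau)\le\frac{25}{128}\cdot\frac{32}{31}\Big(\frac{4\tau}3\Big)^5\le\tau^5,\qquad b(0.9)\le\frac{25}{128\cdot31}<\frac12.
$$

The function $b$ is constant on $[1/2,0.9]$, and we let it rise smoothly to $\frac12$ on $[0.9,1]$ as before. The resulting control is feasible, has finite energy, and has zero terminal cost.

Finally, suppose that a feasible $u\in L^3$ has $V(u)<W$. Then (17) holds, and Proposition 3.1 gives $b'(2^{-j})\ge\kappa4^{-j}$ for large $j$. Put $M=4/\kappa$. On the interval $[2^{-j}-M8^{-j},\,2^{-j}]$, Hölder's inequality gives

$$
b'\ge\Big(\kappa-M^{2/3}\|b''\|_{L^3(0,2^{-j})}\Big)4^{-j}\ge\frac\kappa2\,4^{-j}
$$

for large $j$. Integrating and using $b\ge0$, we get $b(2^{-j})\ge2\cdot32^{-j}$. This contradicts $b\le\tau^5$. ∎

## VI. DISCRETE-TIME APPROXIMATIONS

Let $h=1/N$. For problem (1), the scheme of [11] minimizes $V$ over controls that are constant on each interval $(ih,(i+1)h)$, subject to

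$$
Cx(ih)+\rho\mathbf 1\ge0,\qquad i=1,\dots,N.
$$

Two choices of the relaxation $\rho$ are proposed there. One is the smallest value that makes the program feasible. The other is $\rho=Lh$, where $L$ is a Lipschitz constant of a feasible control. Denote the solution by $u^h$.

For the second choice, a standard compactness argument shows that convergence in $L^2$ survives without (C).

*Proposition 6.1:* Let (1) satisfy (B), and let $\rho=Lh$ with $L>0$ fixed. Then the discrete problem is feasible for small $h$, and $u^h\to u^*$ in $L^2$.

*Proof.* Let $\bar u^h$ be the average of $u^*$ on each sampling interval. The difference $\bar u^h-u^*$ has zero mean on each interval, and the kernel $e^{A(t-s)}B$ is Lipschitz in $s$. So at the grid points the two states differ by $O(h\|\bar u^h-u^*\|_{L^2})=o(h)$. Thus $\bar u^h$ is feasible for small $h$, and

$$
V(u^h)\le V(\bar u^h)\to V(u^*). \tag{19}
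$$

The controls $u^h$ are therefore bounded in $L^2$. Along a weakly convergent subsequence the states converge uniformly, so the limit is feasible for (1). By (19) and weak lower semicontinuity, the limit is $u^*$ and $V(u^h)\to V(u^*)$. The terminal costs converge, so the $L^2$ norms converge too. Hence the convergence is strong. ∎

This convergence cannot be made quantitative.

*Corollary 6.1:* Let $W>E$. For every positive sequence $\omega_N\to0$, there is $\varphi$ such that the following hold for $(\mathrm P_\varphi)$ and all large $N=1/h$.

(a) For any relaxation that makes the discrete problem feasible, $\|u^h-u^*\|_{L^2}\ge\omega_N$ and $\|u^h-u^*\|_{L^\infty}=\infty$. The same is true for the piecewise linear interpolant of $u^h$.

(b) For $\rho=Lh$ with $L>0$ fixed, $V(u^*)-V(u^h)\ge\omega_N^2$.

*Proof.* Take $\varphi$ from Theorem 5.1 with $\Phi(s)=s^3$. Both interpolants are bounded and belong to $\mathcal M_N$, which gives (a).

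In $(\mathrm P_\varphi)$, the terminal cost depends only on $\int_0^1a'''$, which averaging preserves. Hence $V(\bar u^h)=V(u^*)-\|u^*-\bar u^h\|_{L^2}^2$. Since $\bar u^h\in\mathcal M_N$, (b) follows from (19) and Theorem 5.1(IV). ∎

## VII. CONCLUDING REMARKS

For the state constrained problem (1), conditions (A) and (B) give an optimal control in $L^2$ and convergence in $L^2$ of a suitably relaxed time-stepping scheme. We have shown that they give no higher integrability, no bounded costate and no rate of convergence, even when the matrices are fixed and only the initial state varies. Adaptive grids and higher polynomial degrees do not restore a rate. A method that returns bounded, exactly feasible controls need not even approach the optimal value. Any extension of [11] to pure state constraints must therefore replace (C) by some other hypothesis.

The examples have no strictly feasible trajectory, and this is unavoidable for a gap in (1). Indeed, mixing $u^*$ with a strictly feasible control in $L^2$ and then smoothing would give smooth feasible controls of nearly optimal cost. We have not tried to minimize the dimensions. It remains open whether a gap can occur with a single input, and how to recognize from $A$, $B$ and $C$ that no initial state produces one.
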